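# Exact convergence factors of block-splitting iterations with truncated inner solves for indefinite least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaveh Shaldehi and Salkuyeh gave sufficient conditions for the convergence of four block-splitting iterations for the indefinite least squares problem. Their analysis assumes that the inner systems, whose matrix $\hat P$ is symmetric positive definite, are solved exactly. We allow these systems to be solved by any Galerkin method, such as conjugate gradients started from zero, to a relative energy-norm error $\eta<1$. For problems with a positive definite Hessian, and in exact arithmetic, we prove that one matrix inequality, independent of $\eta$, is necessary and sufficient for all such runs to converge. When it holds, we determine the exact worst-case convergence factor for each individual problem and each $\eta$. With at least two unknowns and $\eta>0$, this factor is the root of a scalar equation, has a closed form for two of the four methods, and is attained at every step by suitably preconditioned conjugate gradients. Without the Galerkin property there is a threshold for the inner tolerance, which we also determine. Finally, for exact inner solves, we replace the known termination bound for GMRES by sharp ones.

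*Keywords:* Indefinite least squares problem, Block splitting, Inner-outer iteration, Conjugate gradient method, Worst-case convergence factor.

## 1. Introduction

All matrices are real, and arithmetic is exact. We write $(x;y)$ for a stacked column vector, $\rho(\cdot)$ for the spectral radius and $\kappa(\cdot)$ for the spectral condition number. For symmetric matrices, $B\succ C$ and $B\succeq C$ mean that $B-C$ is positive definite (SPD) and positive semidefinite, respectively. If $K\succ0$, then $\|x\|_K=(x^TKx)^{1/2}$, and the same symbol denotes the induced matrix norm.

We study the indefinite least squares (ILS) problem

$$
\min_{x\in\mathbb R^n}\ \|b_1-A_1x\|_2^2-\|b_2-A_2x\|_2^2,\qquad A_1\in\mathbb R^{p\times n},\quad A_2\in\mathbb R^{q\times n},
$$

which arises in total least squares and in $H^\infty$ estimation. Put

$$
P=A_1^TA_1,\qquad Q=A_2^TA_2,\qquad S=P-Q .
$$

The minimizer exists and is unique exactly when $S\succ0$, and we assume this throughout.

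Direct methods were developed by Chandrasekaran, Gu and Sayed [3] and by Bojanczyk, Higham and Patel [1]. For large problems, Zhang and Li [24] combined a splitting of the normal equations with randomized inner iterations. Xin and Meng [23] introduced the system

$$
\mathcal A\mathbf x=
\begin{pmatrix}I&A_1&0\\0&P&A_2^T\\0&A_2&I\end{pmatrix}
\begin{pmatrix}\delta_1\\x\\\delta_2\end{pmatrix}
=\begin{pmatrix}b_1\\A_1^Tb_1\\b_2\end{pmatrix}=\tilde b
\tag{1.1}
$$

and three block splittings of it, and Li, Xin and Meng [16] added a fourth. Parameterized versions followed in [9, 20]. More recently, Li and Meng [15] studied a double splitting and Khatun [11] a regularized splitting.

Kaveh Shaldehi and Salkuyeh [10] replaced $P$ in the four block splittings by an SPD matrix $\hat P$. Their inexact block-splitting (IBS) preconditioners can be written as

$$
\mathcal M_i=\begin{pmatrix}I&\beta A_1&0\\0&\hat P&(1-j)A_2^T\\0&0&I\end{pmatrix},
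\qquad
(\beta,j)=(0,1),\ (0,0),\ (1,1),\ (1,0)\ \text{ for } i=1,2,3,4 .
\tag{1.2}
$$

Thus $j=1$ for IBS1 and IBS3, and $j=0$ for IBS2 and IBS4. Their main result [10, Theorem 2.2] says that the stationary iteration converges if

- $2\hat P\succ P+Q$ and $\hat P\succ Q$, when $j=1$;
- $2\hat P\succ P-Q$, when $j=0$.

They also show that preconditioned GMRES terminates within $n+q+1$ steps. These results give no rate, and they require exact solves with $\hat P$. In computations, including those of [10], the solves are done by a truncated conjugate gradient (CG) iteration, so the step depends nonlinearly on the residual.

Our main result, Theorem 2.3, covers truncated solves. It shows that the condition

$$
2\hat P\succ S+2jQ
\tag{1.3}
$$

is necessary and sufficient for convergence under all Galerkin inner solves with any fixed tolerance $\eta<1$. It also gives the exact worst-case factor $R(\eta)$ for the given matrices, rather than a bound over a class of problems. The proof identifies these solves with exact solves for $\hat P$ plus a skew-symmetric matrix. The formula for $R(\eta)$ has three consequences.

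- In the worst case, IBS2 and IBS4 are never slower than IBS1 and IBS3.
- For $\hat P=P$, a fixed tolerance can square the order of the iteration count of IBS1 and IBS3.
- For $\hat P=P+\|A_1\|_2^2I$, truncating CG after any positive number of steps preserves at least four fifths of the gap between the exact-solve factor and $1$.

Several ingredients are classical. For exact solves, (1.3) follows from the Householder–John theorem (see [17]), and we claim no novelty for that case. Convergence for any number of *stationary* inner steps is known for suitable splittings [2, 14]. The Galerkin identity is a standard tool for inexact Newton methods; see, e.g., [6]. Inexact Richardson and gradient iterations with a norm-bounded error have been analyzed in [4, 5, 7, 22], where no orthogonality is imposed. Representing an inexact solve by a *symmetric* matrix is an idea from [13, 22]. Our extremal runs resemble the rotation example in [12], and they use the known fact that a set of matrices closed under adjoints has joint spectral radius equal to its largest norm [18]. We have not found the exact factor for Galerkin inner solves in earlier work.

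Section 2 contains the convergence theory. Section 3 treats GMRES, Section 4 gives two examples, and Section 5 concludes.

## 2. The IBS iterations with truncated inner solves

One step of the method defined by (1.2) is as follows.

**Algorithm 1.** One IBS step

1. Compute $(r_1;r_2;r_3)=\tilde b-\mathcal A\mathbf x_k$ and $g_k=r_2-(1-j)A_2^Tr_3$.
2. Compute an approximate solution $d_k$ of $\hat Pd=g_k$.
3. Set $\mathbf x_{k+1}=\mathbf x_k+(r_1-\beta A_1d_k;\ d_k;\ r_3)$.

Let $0\le\eta<1$ and put $\tau=\eta/\sqrt{1-\eta^2}$. We call an approximate solution $d$ of $\hat Pd=g$ *$\eta$-accurate* if

$$
\|d-\hat P^{-1}g\|_{\hat P}\le\eta\,\|\hat P^{-1}g\|_{\hat P},
$$

and *Galerkin* if $d^T(g-\hat Pd)=0$. Every CG iterate started from zero is Galerkin, with or without preconditioning. An *$\eta$-run* is a sequence produced by Algorithm 1 in which every $d_k$ is both $\eta$-accurate and Galerkin. The inner solver may change from step to step. The $0$-runs are the iterations analyzed in [10].

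Let $\mathbf x^*$ solve (1.1), and write $\mathbf x_k-\mathbf x^*=(\tilde e_k;e_k;f_k)$. Algorithm 1 gives

$$
g_k=-Se_k-jA_2^T(A_2e_k+f_k),\qquad e_{k+1}=e_k+d_k,\qquad f_{k+1}=-A_2e_k,
\tag{2.1}
$$

and $\tilde e_{k+1}=-A_1(e_k+\beta d_k)$. For a nonsingular $W\in\mathbb R^{n\times n}$, define

$$
\begin{aligned}
j=0:&\quad \xi_k=e_k, && K=S, && D(W)=W;\\
j=1:&\quad \xi_k=(e_k;f_k), && K=\begin{pmatrix}P&A_2^T\\A_2&I\end{pmatrix}, && D(W)=\operatorname{diag}(W,I).
\end{aligned}
$$

In both cases

$$
\xi_k^TK\xi_k=e_k^TSe_k+j\|A_2e_k+f_k\|_2^2,
\tag{2.2}
$$

so $K\succ0$. Moreover, $\mathbf x_k\to\mathbf x^*$ if and only if $\xi_k\to0$. If $Wd_k=g_k$, then (2.1) becomes

$$
\xi_{k+1}=G(W)\xi_k,\qquad G(W)=I-D(W)^{-1}K .
$$

The adjoint of $G(W)$ in the $K$-inner product is $G(W^T)$. In particular, the convergence factor for exact solves is

$$
\rho:=\rho(G(\hat P))=\|G(\hat P)\|_K .
$$

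### 2.1. Convergence of the IBS iterations

For real $t\ne0,1$ and for $v,y\in\mathbb R^n$, let

$$
U(t)=\frac{S}{1-t}-\frac{jQ}{t},\qquad
[v,y]=\Big(\|v\|_{\hat P}^2\|y\|_{\hat P}^2-(v^T\hat Py)^2\Big)^{1/2}.
$$

It follows from (2.1) that

$$
g=U(t)(t-1)e\quad\text{whenever } j=0 \text{ or } f=-A_2e/t .
\tag{2.3}
$$

We also need the compact set

$$
\mathcal W_\eta=\big\{\hat P+\Delta:\ \Delta^T=-\Delta,\ \ \|\hat P^{-1/2}\Delta\hat P^{-1/2}\|_2\le\tau\big\}.
$$

It is closed under transposition, and its members are nonsingular.

**Lemma 2.1.**

(i) A vector $d$ is an $\eta$-accurate Galerkin solution of $\hat Pd=g$ if and only if $Wd=g$ for some $W\in\mathcal W_\eta$.

(ii) For all $v$ and $y$, $\ \max\{v^T\Delta y:\ \hat P+\Delta\in\mathcal W_\eta\}=\tau[v,y]$.

*Proof.* After a congruence we may assume $\hat P=I$. Put $w=g-d$. If $w\perp d$, then $\|g\|_2^2=\|d\|_2^2+\|w\|_2^2$. Hence the two conditions on $d$ are equivalent to $w\perp d$ and $\|w\|_2\le\tau\|d\|_2$.

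These hold if $w=\Delta d$ with $\Delta$ skew-symmetric and $\|\Delta\|_2\le\tau$. Conversely, suppose they hold. If $d=0$, take $\Delta=0$. Otherwise take $\Delta=(wd^T-dw^T)/\|d\|_2^2$, which maps $d$ to $w$ and has norm $\|w\|_2/\|d\|_2$. This proves (i).

In (ii), both sides vanish if $v$ and $y$ are linearly dependent. Otherwise let $y'$ be the component of $y$ orthogonal to $v$. Then

$$
v^T\Delta y=v^T\Delta y'\le\tau\|v\|_2\|y'\|_2=\tau[v,y],
$$

with equality for $\Delta=\tau(vy'^T-y'v^T)/(\|v\|_2\|y'\|_2)$. $\square$

**Lemma 2.2.** Let $W=C+\Delta$ be nonsingular, with $C$ symmetric and $\Delta$ skew-symmetric.

(i) $\|G(W)\|_K<1$ if and only if $2C\succ S+2jQ$.

(ii) For $0<t<1$, we have $\|G(W)\|_K\le t$ if and only if

$$
v^T\big(U(t)-C\big)v+y^T\big(C-U(-t)\big)y\ \ge\ 2v^T\Delta y\qquad\text{for all } v,y\in\mathbb R^n .
$$

*Proof.* Put $B=K^{-1/2}D(W)K^{-1/2}$, so that $\|G(W)\|_K=\|I-B^{-1}\|_2$. Let $D_s=\big(D(W)+D(W)^T\big)/2$, which equals $C$ for $j=0$ and $\operatorname{diag}(C,I)$ for $j=1$.

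*Proof of (i).* The norm is less than $1$ exactly when $(B-I)^T(B-I)\prec B^TB$, that is, when $2D_s\succ K$. For $j=0$ this is the assertion. For $j=1$, the Schur complement of the identity block in $2D_s-K$ is $2C-P-Q=2C-S-2Q$.

*Proof of (ii).* The norm is at most $t$ exactly when $(B-I)^T(B-I)\preceq t^2B^TB$. With $c=1/(1-t^2)$, completing the square turns this into $\|B-cI\|_2\le tc$. Equivalently, for all vectors $u$ and $z$,

$$
2(u-z)^T\big(D(W)-cK\big)(u+z)\le tc\,\big(\|u-z\|_K^2+\|u+z\|_K^2\big).
$$

Let $v$ and $y$ consist of the first $n$ entries of $u$ and $z$. Expanding and dividing by $2$, we obtain

$$
u^T\Big(\frac{K}{1-t}-D_s\Big)u+z^T\Big(D_s-\frac{K}{1+t}\Big)z\ \ge\ 2v^T\Delta y .
$$

For $j=0$ this is the assertion. For $j=1$, write $u=(v;u_2)$ and $z=(y;z_2)$, use (2.2), and minimize over $u_2$ and $z_2$. Both problems are strictly convex, and

$$
\min_{u_2}\Big(\frac{\|A_2v+u_2\|_2^2}{1-t}-\|u_2\|_2^2\Big)=-\frac{v^TQv}{t},\qquad
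\min_{z_2}\Big(\|z_2\|_2^2-\frac{\|A_2y+z_2\|_2^2}{1+t}\Big)=-\frac{y^TQy}{t},
$$

with minimizers $u_2=-A_2v/t$ and $z_2=A_2y/t$. This gives the stated inequality. $\square$

For $0<t<1$ put

$$
X_t=U(t)-\hat P=\frac{S}{1-t}-\hat P-\frac{jQ}{t},\qquad
Y_t=\hat P-U(-t)=\hat P-\frac{S}{1+t}-\frac{jQ}{t}.
$$

Both matrices are strictly increasing in $t$. When they are SPD and $n\ge2$, define

$$
\psi(t)=\inf\Big\{\frac{(v^TX_tv)(y^TY_ty)}{[v,y]^2}:\ v,y\text{ linearly independent}\Big\}.
$$

**Theorem 2.3.** Let $S\succ0$, $\hat P\succ0$ and $0\le\eta<1$, and consider any of the four IBS methods.

(i) All $\eta$-runs converge to $\mathbf x^*$, from every initial guess, if and only if (1.3) holds.

Assume now that (1.3) holds.

(ii) There is a number $R(\eta)<1$ such that, for every $k\ge1$,

$$
\max_{\eta\text{-runs with }\xi_0\neq0}\ \frac{\|\xi_k\|_K}{\|\xi_0\|_K}=R(\eta)^k .
$$

(iii) If $\eta=0$ or $n=1$, then $R(\eta)=\rho=\inf\{t\in(0,1):X_t\succeq0,\ Y_t\succeq0\}$. If $\eta>0$ and $n\ge2$, then $R(\eta)$ is the unique solution in $(\rho,1)$ of

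$$
\psi(t)=\frac{\eta^2}{1-\eta^2}.
\tag{2.4}
$$

(iv) Let $\eta>0$ and $n\ge2$. There are an initial guess and a fixed SPD matrix $M$ such that CG with preconditioner $M$, started from zero and stopped at its first $\eta$-accurate iterate, attains the maximum in (ii) for every $k$.

*Proof.* Define

$$
R=R(\eta)=\max_{W\in\mathcal W_\eta}\|G(W)\|_K .
$$

By Lemma 2.1(i), the errors of the $\eta$-runs are exactly the sequences $\xi_{k+1}=G(W_k)\xi_k$ with $W_k\in\mathcal W_\eta$.

*Proof of (i) and (ii).* Every member of $\mathcal W_\eta$ has symmetric part $\hat P$. If (1.3) holds, Lemma 2.2(i) and compactness give $R<1$, and every $\eta$-run satisfies $\|\xi_k\|_K\le R^k\|\xi_0\|_K$. If (1.3) fails, the same lemma gives $\rho\ge1$. Then the run with exact solves fails to converge for some initial guess.

To attain the bound, let $W$ be a maximizer. Since $G(W^T)$ is the adjoint of $G(W)$, there is $\xi_0\neq0$ with $G(W^T)G(W)\xi_0=R^2\xi_0$. Use $W$ at even steps and $W^T$ at odd steps. Then

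$$
\|\xi_1\|_K=R\|\xi_0\|_K,\qquad \xi_{k+2}=R^2\xi_k\quad(k\ge0),
\tag{2.5}
$$

so equality holds for every $k$.

*Proof of (iii).* By Lemmas 2.2(ii) and 2.1(ii), for $0<t<1$ we have

$$
R\le t\quad\Longleftrightarrow\quad v^TX_tv+y^TY_ty\ge2\tau[v,y]\ \text{ for all }v,y .
\tag{2.6}
$$

Taking $\tau=0$ gives the formula for $\rho$. If $\eta=0$ or $n=1$, then $\mathcal W_\eta=\{\hat P\}$ and $R=\rho$.

Let $\tau>0$ and $n\ge2$. Clearly $R\ge\rho$, and we claim that $R>\rho$. If $\rho=0$, then $D(\hat P)=K$, and $G(W)\ne0$ for every $W\neq\hat P$. If $\rho>0$, then one of $X_\rho$ and $Y_\rho$ is singular, since otherwise the infimum defining $\rho$ would be smaller. Take a null vector of that matrix as one of $v,y$, and a sufficiently short independent vector as the other. Then the inequality in (2.6) fails at $t=\rho$. This proves the claim.

For $t\in(\rho,1)$, both $X_t$ and $Y_t$ are SPD. Replace $(v,y)$ by $(\gamma v,y/\gamma)$ in (2.6) and minimize over $\gamma>0$. This shows that $R\le t$ if and only if $\psi(t)\ge\tau^2$.

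The function $\psi$ is positive. If $t'>t$, then $X_{t'}\succeq(1+\epsilon)X_t$ for some $\epsilon>0$ and $Y_{t'}\succeq Y_t$, so $\psi$ is strictly increasing. As $t'\to t$, the matrices at $t'$ are bounded above and below by those at $t$ times factors tending to $1$, so $\psi$ is continuous. Hence $R$ is the unique solution of (2.4).

*Proof of (iv).* Consider the run (2.5). It has the form $\xi_k=R^k\xi_++(-R)^k\xi_-$. For $j=1$, the relation $f_{k+1}=-A_2e_k$ gives $f_\pm=\mp A_2e_\pm/R$. Therefore (2.3) yields

$$
d_k=R^kv+(-R)^ky,\qquad g_k=R^kU(R)v+(-R)^kU(-R)y,
$$

where $v=(R-1)e_+$ and $y=-(1+R)e_-$.

Since $g_0=Wd_0$ and $g_1=W^Td_1$, we have $d_1^Tg_0=d_0^Tg_1$. Substituting the expressions above gives $y^TZv=0$, where

$$
Z=U(R)-U(-R)=X_R+Y_R\succ0 .
$$

Set

$$
M=U(-R)+\frac{Zvv^TZ}{v^TZv},
$$

omitting the second term if $v=0$. Then $M\succ0$, $Mv=U(R)v$ and $My=U(-R)y$. Hence $M^{-1}g_k=d_k$ for all $k$.

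If $g_k=0$, then $d_k=0$ and CG stops at once. Otherwise the zero vector is not $\eta$-accurate, and the first preconditioned CG iterate is $\gamma_kd_k$ with $\gamma_k=d_k^Tg_k/d_k^T\hat Pd_k$. As $d_k$ is Galerkin, $\gamma_k=1$. This iterate is $\eta$-accurate, so CG stops and returns $d_k$. $\square$

The additional hypothesis $\hat P\succ Q$ in [10] is implied by (1.3) for $j=1$, because $2(\hat P-Q)=(2\hat P-P-Q)+S$.

The next lemma expresses $\psi$ through eigenvalues.

**Lemma 2.4.** Assume (1.3), and let $n\ge2$ and $\rho<t<1$. Let $\lambda_1\le\dots\le\lambda_n$ and $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\hat P^{-1}X_t$ and $\hat P^{-1}Y_t$. Then

$$
\lambda_1\mu_1\le\psi(t)\le\min\{\lambda_1\mu_2,\ \lambda_2\mu_1\}.
$$

The lower bound is attained if $\lambda_1$ and $\mu_1$ have $\hat P$-orthogonal eigenvectors. The upper bound is attained if they have a common eigenvector.

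*Proof.* Assume again that $\hat P=I$. The lower bound and its equality case follow from $[v,y]\le\|v\|_2\|y\|_2$, with equality for $v\perp y$.

For the upper bound, let $v$ be an eigenvector for $\lambda_1$, and choose $y\perp v$ in the span of the first two eigenvectors of $Y_t$. This gives $\psi(t)\le\lambda_1\mu_2$. The other bound follows by symmetry.

Suppose that the first coordinate vector is a common eigenvector. By symmetry we may assume $\zeta:=\lambda_1/\lambda_2\le\mu_1/\mu_2$. With $F=\operatorname{diag}(\zeta,1,\dots,1)$, we have $X_t\succeq\lambda_2F$ and $Y_t\succeq\mu_2F$. Lagrange's identity gives

$$
(v^TFv)(y^TFy)\ge\sum_{\ell<\ell'}F_{\ell\ell}F_{\ell'\ell'}(v_\ell y_{\ell'}-v_{\ell'}y_\ell)^2\ge\zeta[v,y]^2 .
$$

Hence $\psi(t)\ge\lambda_2\mu_2\zeta=\lambda_1\mu_2$. $\square$

**Corollary 2.5.** Let $n\ge2$ and $0<\eta<1$.

(i) Let $\theta_-$ and $\theta_+$ be the smallest and largest eigenvalues of $\hat P^{-1}S$, and suppose $\theta_+<2$. For IBS2 and IBS4, $R=R(\eta)$ satisfies

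$$
(R-1+\theta_-)(R+1-\theta_+)=\tau^2(1-R^2).
\tag{2.7}
$$

Explicitly, with $\omega=\tfrac12(1-\eta^2)(\theta_+-\theta_-)$,

$$
R=\omega+\sqrt{\omega^2+\eta^2+(1-\eta^2)(1-\theta_-)(1-\theta_+)} .
$$

(ii) Let $\hat P=P$, and let $\sigma_1\ge\sigma_2$ be the two largest singular values of $A_2P^{-1/2}$, padded with zeros if necessary. For IBS1 and IBS3, $R$ is the unique root in $(\sigma_1,1)$ of

$$
(R^2-\sigma_1^2)(R^2-\sigma_2^2)=\tau^2R^2(1-R^2).
\tag{2.8}
$$

(iii) If (1.3) holds for IBS1 and IBS3, then it holds for IBS2 and IBS4 with the same $\hat P$, and the factor $R(\eta)$ of the latter pair is no larger.

*Proof.* In (i), $\lambda_1=\theta_-/(1-t)-1$ and $\mu_1=1-\theta_+/(1+t)$, with $\hat P$-orthogonal eigenvectors. Thus (2.4) becomes (2.7). The left side of (2.7) vanishes at $\rho=\max\{1-\theta_-,\theta_+-1\}$, so $R$ is the larger root.

In (ii), (1.3) holds because $S\succ0$, and

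$$
X_t=\frac{t^2P-Q}{t(1-t)},\qquad Y_t=\frac{t^2P-Q}{t(1+t)} .
$$

Hence $\rho=\sigma_1$, and the upper bound of Lemma 2.4 is attained. This gives (2.8).

For (iii), passing from $j=1$ to $j=0$ weakens (1.3) and adds $Q/t\succeq0$ to both $X_t$ and $Y_t$. Now use (2.6). $\square$

### 2.2. Implementation of the inner solves

Let $\kappa=\kappa(\hat P)$. Every unpreconditioned CG iterate after at least one step is $\eta$-accurate with $\eta=(\kappa-1)/(\kappa+1)$ [19]. Under (1.3), Theorem 2.3 therefore gives linear convergence for every rule that performs at least one inner step. If the inner iteration stops at relative Euclidean residual $\varepsilon$, one may also take $\eta=\varepsilon\sqrt\kappa$, provided that this is less than $1$.

The Galerkin property is essential for the absence of a tolerance threshold. The next result makes this precise. Its proof uses the symmetric representation from [13, 22]; for $j=0$, compare [5, 22].

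**Theorem 2.6.** Let $0\le\eta<1$, and require only that the inner solves be $\eta$-accurate. All resulting runs converge if and only if

$$
2\hat P\succ(1+\eta)(S+2jQ).
$$

In that case the exact worst-case factor, in the sense of Theorem 2.3(ii), is

$$
\bar R=\max\Big\{\rho\Big(G\Big(\frac{\hat P}{1+\eta}\Big)\Big),\ \rho\Big(G\Big(\frac{\hat P}{1-\eta}\Big)\Big)\Big\}.
$$

*Proof.* The choices $d=(1\pm\eta)\hat P^{-1}g$ are $\eta$-accurate. By Lemma 2.2(i), the condition is necessary, it implies $\bar R<1$, and the factor $\bar R$ is attained.

For the upper bound, use coordinates in which $\hat P=I$. If $\|d-g\|_2\le\eta\|g\|_2$, then $d=(I+F)g$ for a symmetric $F$ with $\|F\|_2\le\eta$. Indeed, $F$ can be taken as a multiple of a Householder reflector or of $I$. In the original coordinates, $Wd=g$ for a symmetric $W$ with

$$
\hat P/(1+\eta)\preceq W\preceq\hat P/(1-\eta).
$$

Let $\bar R<t<1$. Lemma 2.2(ii), applied to the two endpoints, gives $U(-t)\preceq W\preceq U(t)$. Applied to $W$, it then gives $\|G(W)\|_K\le t$. Let $t\downarrow\bar R$. $\square$

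### 2.3. The effect of the shift in $\hat P$

The choice proposed in [10] is $\hat P=P+\alpha I$ with $\alpha>0$. It satisfies (1.3), and it limits the loss caused by truncation.

**Corollary 2.7.** Let $\hat P=P+\alpha I$ and $s=\|A_1\|_2^2/\alpha$. For all four methods,

$$
1-R(\eta)\ge\frac{1-\rho}{1+(1+s)\tau^2}.
$$

In particular, if every inner solve consists of at least one unpreconditioned CG step from zero, then

$$
\|\xi_{k+1}\|_K\le\Big(1-\frac{1-\rho}{1+s^2/4}\Big)\|\xi_k\|_K .
$$

For $\alpha=\|A_1\|_2^2$, this factor is $1-\tfrac45(1-\rho)$.

*Proof.* We may assume $n\ge2$ and $\eta>0$. Let $\rho<t<1$, so that $U(t)\succeq\hat P$. Since

$$
(1-t)U(t)+(1+t)U(-t)=2S+2jQ\preceq2P,
$$

we obtain $(1+t)Y_t\succeq2(\hat P-P)$. Hence $Y_t\succeq\alpha I\succeq\hat P/(1+s)$.

Next, $(1-t)U(t)$ is nondecreasing in $t$, so $(1-t)U(t)\succeq(1-t')\hat P$ for every $t'\in(\rho,t)$. Letting $t'\downarrow\rho$ gives

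$$
X_t\succeq\Big(\frac{1-\rho}{1-t}-1\Big)\hat P .
$$

The first assertion follows from Lemma 2.4 and $\psi(R)=\tau^2$. For the second, $\kappa(\hat P)\le1+s$, so we may take $\eta=s/(2+s)$. Then $(1+s)\tau^2=s^2/4$. $\square$

## 3. Spectral analysis and GMRES bounds

This section needs $\hat P\succ0$ but not (1.3). The arguments are elementary; related reductions for block preconditioners appear in [21].

Write $D=D(\hat P)$, $\mathcal M=\mathcal M_i$ and

$$
\mathcal N=\mathcal M-\mathcal A=\begin{pmatrix}0&(\beta-1)A_1&0\\0&\hat P-P&-jA_2^T\\0&-A_2&0\end{pmatrix}.
$$

Let $E$ consist of the columns of the identity for which $E^T(\mathbf x_k-\mathbf x^*)=\xi_k$. Then

$$
\mathcal N=\mathcal NEE^T,\qquad E^T\mathcal M^{-1}\mathcal NE=G(\hat P)=I-D^{-1}K .
\tag{3.1}
$$

Thus the spectrum of $\mathcal M^{-1}\mathcal A$ consists of $1$ and the eigenvalues of $D^{-1}K$. It is real and positive for all four preconditioners.

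**Theorem 3.1.** With exact inner solves, preconditioned GMRES terminates in at most

$$
n+1\ \text{ steps for IBS2 and IBS4},\qquad n+\operatorname{rank}A_2+1\ \text{ steps for IBS1 and IBS3}.
$$

For every $\alpha>0$, every $p\ge n$, every $q$ and every possible rank of $A_2$, these bounds are attained by some problem and initial guess with $\hat P=P+\alpha I$.

*Proof.* Put $\nu=\operatorname{rank}A_2$. The block columns of $\mathcal N$ show that $\mathcal M^{-1}\mathcal N$ has rank at most $n+j\nu$. By the Cayley–Hamilton theorem on its range, its minimal polynomial has degree at most $n+j\nu+1$. The same holds for $\mathcal M^{-1}\mathcal A$ and $\mathcal A\mathcal M^{-1}$. This degree equals the largest number of GMRES steps over all initial guesses.

For sharpness, take $P=\operatorname{diag}(1,\dots,n)$. Let $A_2$ have a small $\epsilon>0$ in its first $\nu$ diagonal positions and zeros elsewhere, so that $Q=\operatorname{diag}(q_\ell)$ with $q_\ell\in\{\epsilon^2,0\}$. By (2.3), a number $t\neq0,1$ is an eigenvalue of $G(\hat P)$ whenever $U(t)-\hat P$ is singular. This gives the equations

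$$
(\ell+\alpha)t=\alpha+q_\ell\quad(j=0),\qquad(\ell+\alpha)t^2-\alpha t-q_\ell=0\quad(j=1),\qquad \ell=1,\dots,n .
$$

For small $\epsilon$ there are $n$ distinct positive roots, near $\alpha/(\ell+\alpha)$. For $j=1$ there are also $\nu$ negative roots. They are distinct, because two of the quadratics with $q_\ell=\epsilon^2$ differ by a nonzero multiple of $t^2$. Together with $0$, the matrix $\mathcal M^{-1}\mathcal N$ has $n+j\nu+1$ distinct eigenvalues. $\square$

**Theorem 3.2.** Let $\kappa_*$ be the ratio of the largest to the smallest eigenvalue of $D^{-1}K$. With exact inner solves, the residuals of right-preconditioned GMRES satisfy

$$
\frac{\|\tilde b-\mathcal A\mathbf x_k\|_2}{\|\tilde b-\mathcal A\mathbf x_0\|_2}\le2\Gamma\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^{k-1}\qquad(k\ge1),
$$

where $\Gamma=\|\mathcal NED^{-1/2}\|_2\,\|D^{1/2}E^T\mathcal M^{-1}\|_2$. If $\|A_1\|_2\le1$ and $\hat P=P+I$, then $\Gamma\le2$.

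*Proof.* Let $\phi$ be the Chebyshev polynomial of degree $k-1$ for the smallest interval containing the spectrum of $D^{-1}K$, normalized by $\phi(0)=1$. If this interval is a point $\mu_0$, take $\phi(\mu)=(1-\mu/\mu_0)^{k-1}$. By (3.1),

$$
(I-\mathcal A\mathcal M^{-1})\,\phi(\mathcal A\mathcal M^{-1})=\mathcal NED^{-1/2}\,\phi(D^{-1/2}KD^{-1/2})\,D^{1/2}E^T\mathcal M^{-1}.
$$

The middle factor is a polynomial in a symmetric matrix, so the usual Chebyshev estimate gives the bound.

In the normalized case, $\mathcal N$ has at most four nonzero blocks, each of norm at most $1$. Thus $\|\mathcal N\|_2\le2$, and also $D\succeq I$. The matrix $D^{1/2}E^T\mathcal M^{-1}$ equals $(0\ \ D^{-1/2})$ for $j=1$ and $\hat P^{-1/2}(0\ \ I\ \ {-A_2^T})$ for $j=0$. Both have norm at most $1$, the second because $I+Q\preceq\hat P$. $\square$

## 4. Examples

Both examples are exact calculations. We do not compare with the tables in [10]. The Matrix Market tests there use $\|A_1\|_1=1$ and $A_2=6I_{q\times n}$, for which $S$ is not positive definite.

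**Example 4.1.** Let $n\ge2$, $\hat P=P$ and $A_2=\sqrt{1-\varepsilon}\,A_1$, and let $\varepsilon\downarrow0$. With exact solves, $1-\rho=\varepsilon$ for $j=0$ and $1-\rho\sim\varepsilon/2$ for $j=1$. The two pairs of methods then differ by a factor of about two.

Now fix $0<\eta<1$. For $j=0$, (2.7) gives $R^2=\eta^2+(1-\eta^2)(1-\varepsilon)^2$. For $j=1$, put $\delta=1-R^2\in(0,\varepsilon)$. Then (2.8) reads $\varepsilon-\delta=\tau R\sqrt\delta$, so $\delta\sim\varepsilon^2/\tau^2$. Therefore

$$
1-R\sim(1-\eta^2)\,\varepsilon\quad(\text{IBS2, IBS4}),\qquad
1-R\sim\frac{\varepsilon^2}{2\tau^2}\quad(\text{IBS1, IBS3}).
$$

For IBS1 and IBS3, any fixed positive tolerance thus raises the worst-case number of steps per digit from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$. Without the Galerkin property, Theorem 2.6 shows that some run fails to converge as soon as $\eta\ge\varepsilon/(2-\varepsilon)$.

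**Example 4.2.** The factor (2.7) is also attained by unpreconditioned CG, with a shifted $\hat P$ and any prescribed number $N\ge1$ of inner steps. We use Chebyshev nodes, as in Greenbaum's construction [8].

Let $0<\theta_-\le\theta_+<1$ and $0<\eta<1$, and let $R$ be given by Corollary 2.5(i). Put

$$
u_+=\frac{\theta_-}{1-R}>1,\qquad u_-=\frac{\theta_+}{1+R}<1,
$$

so that $(u_+-1)(1-u_-)=\tau^2$. Let $T_N$ be the Chebyshev polynomial, and choose $\omega>1$ with $T_N(\omega)=(u_++u_-)/(u_+-u_-)$. Define

$$
\phi(z)=c_0+c_1T_N(\omega-z),\qquad c_0\pm c_1=1-1/u_\pm .
$$

Then $\phi(0)=1$. For $\ell=0,\dots,N$, put $z_\ell=\omega-\cos(\ell\pi/N)$. Set $(u_\ell,\theta_\ell)=(u_+,\theta_-)$ for even $\ell$ and $(u_-,\theta_+)$ for odd $\ell$. The values $\phi(z_\ell)=1-1/u_\ell$ alternate in sign. Take

$$
\hat P=\operatorname{diag}(z_\ell),\qquad S=\operatorname{diag}(\theta_\ell z_\ell),\qquad P=\hat P-\alpha I,\qquad 0<\alpha\le(1-\theta_+)z_0 .
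$$

Then $Q=P-S\succeq0$, so $A_1=P^{1/2}$ and $A_2=Q^{1/2}$ define an ILS problem.

Apply IBS2 or IBS4, starting so that $g=-Se_0$ has entries

$$
g_\ell=\Big|\phi(z_\ell)\prod_{\ell'\ne\ell}(z_\ell-z_{\ell'})\Big|^{-1/2}.
$$

For every polynomial $\chi$, the sum $\sum_\ell g_\ell^2\phi(z_\ell)\chi(z_\ell)$ is, up to sign, the $N$th divided difference of $\chi$. It vanishes if $\deg\chi<N$. Hence $\phi(\hat P)g$ is the $N$th CG residual, and the $N$th iterate has entries $d_\ell=g_\ell/(u_\ell z_\ell)$.

The Galerkin identity says that $\sum_\ell z_\ell d_\ell^2(u_\ell-1)=0$. Since

$$
(u_\ell-1)^2=(u_++u_--2)(u_\ell-1)+\tau^2,
$$

it follows that $\|g-\hat Pd\|_{\hat P^{-1}}=\tau\|d\|_{\hat P}$. The tolerance $\eta$ is therefore met with equality at step $N$. It is not met earlier, because CG errors decrease strictly.

The next right-hand side $g-Sd$ has entries $(-1)^\ell Rg_\ell$. The argument therefore repeats at every outer step, and $\|e_k\|_S=R^k\|e_0\|_S$ for all $k$.

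## 5. Conclusions

For the four IBS iterations, Galerkin inner solves with any fixed tolerance below one have the same convergence condition as exact solves. Their worst-case factor is determined exactly, for each problem, by Theorem 2.3. The formula shows that truncation can affect IBS1 and IBS3 much more than IBS2 and IBS4, and that a shift in $\hat P$ limits this effect.

The factor is a worst case over all Galerkin inner solvers, so a particular solver may do better on a particular problem. The GMRES bounds assume exact inner solves, and we have not proved a convergence rate for flexible GMRES with truncated inner iterations.
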